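# The price of myopia in distributed sensing-estimation with Markov sensor accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra proposed myopic policies (MPs) for tracking a scalar Gauss–Markov process with a sensor network. In simulations with constant sensor accuracy, they observed no loss relative to dynamic programming. This paper determines how much the MP can be improved, at equal long-term cost, when the accuracy of each sensor follows a Markov chain.

For the *coordinated* scheme, the worst-case ratio of the mean squared error (MSE) of the MP to the optimal MSE has order $\min\{\tau,1/(1-\alpha)\}^{1/3}$, where $\alpha$ is the time-correlation of the process and $\tau$ is the coherence time of the accuracy. With $\tau$ unrestricted, this ratio is $(4^{1/3}/3+o(1))(1-\alpha)^{-1/3}$ as $\alpha\to1$. With $\alpha$ also unrestricted, the worst MSE of the MP among networks with optimal MSE at most $x$ is $(1+o(1))x^{2/3}$ as $x\to0$. The upper bounds hold against schedulers that know all future accuracy states. The cube-root loss survives any fixed lookahead, retuning of the multiplier, and any fixed multiple of the energy. For the *decentralized* scheme, periodic accuracy chains make the ratio unbounded for every $\alpha$.

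## I. Introduction

A wireless sensor network that tracks a random process must decide when its energy is best spent. The decision is hardest when the accuracy of the sensor nodes (SNs) fluctuates, because information is then cheap in some slots and expensive in others.

Michelusi and Mitra [1], [2] study this problem with quality feedback from a fusion center (FC). Part I derives policies by dynamic programming (DP). Part II replaces them with the MP, which minimizes the current MSE plus $\lambda$ times the current cost. When all SNs always have the best accuracy (*best-$\gamma$* scenario), their simulated cost-MSE curves show no loss from this replacement. They expect similar behavior under Markov accuracy (*Markov-$\gamma$* scenario), but do not bound the gap between the MP and the optimum.

In this paper, we determine that gap in the worst case. For the coordinated scheme, we construct networks on which the MSE of the MP can be reduced by a cube-root factor at no extra cost. We then prove a lower bound on the MSE of every policy, which shows that no larger improvement is possible. The two results agree up to absolute constants for all $\alpha$ and $\tau$, and in their leading constants in two limits. In particular, as the optimal MSE vanishes, the MP guarantees two thirds of the optimal estimation gain in decibels, and no larger fraction. For the decentralized scheme, we show that no guarantee depending only on $\alpha$ exists.

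Earlier analyses of scalar filtering with costly measurements assume sensing options that do not change over time. Dance and Silander [3] prove that threshold policies are optimal when there are two options. Linear precision costs are treated in [4]–[6], where Davies [5] compares myopic and forward-looking precisions at a common price. Immorlica, Kash and Lucier [7] allow a fixed cost per measurement and give a factor-two approximation for a different objective. In other settings, Chamon, Pappas and Ribeiro [8] bound the variance reduction of a greedily selected sensor set, and Sun and Pappas [9] observe that one-step lookahead undervalues persistent sources.

Unlike these works, we let the price of information fluctuate and compare policies at equal energy. To our knowledge, no tight bound was known for this comparison. We borrow several ideas. Holding the variance at a target is the rule of [5], [6], and postponing measurements to the end of a window is used in [7, Lemma 4]. We also use the potential method [10] and standard minorization and drift arguments [11]. The decentralized example is a form of incomplete learning [12].

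Sec. II presents the model. Secs. III and IV treat the coordinated and decentralized schemes. Sec. V evaluates the bounds, and Sec. VI concludes. Proofs are in the Appendix.

## II. System Model

### A. Sensing, transmission and estimation

We use the model of [2]. The FC tracks the unit-variance process $X_{k+1}=\sqrt\alpha X_k+Z_k$, where $\alpha\in[0,1)$. We write $\beta\triangleq1-\alpha$ and $x^+\triangleq\max\{x,0\}$.

There are $N_S$ SNs and $B\le N_S$ collision channels. An active SN with accuracy $\gamma$ and local measurement SNR $S_M\ge0$ pays $1+\theta S_M$, in units of the transmission cost. If it is alone on its channel, it delivers the local SNR
$$\gamma^2\frac{S_AS_M}{S_A+S_M}.$$
Here $\theta>0$ and $S_A\in(0,\infty]$; for $S_A=\infty$ the local SNR is $\gamma^2S_M$.

Let $c_k$ be the total cost and $\Lambda_k$ the total delivered SNR in slot $k$. Starting from $V_0=1$, the posterior and prior variances obey
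$$\hat V_k=\hat\nu(V_k,\Lambda_k)\triangleq\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=\nu(\hat V_k)\triangleq\beta+\alpha\hat V_k .$$
Thus $\beta\le V_k\le1$, and $v\le\nu(v)\le v+\beta$ on $[0,1]$. As in [2], actions do not depend on the measured values.

The accuracy states of the SNs are independent stationary Markov chains on a finite set $\Gamma\subset[0,1]$, with transition matrix $P_\gamma$ and steady-state law $\pi_\gamma$. The *coherence time* is the least integer $\tau\ge1$ such that
$$P_\gamma^\tau(\gamma;\gamma')\ge\pi_\gamma(\gamma')/2\quad\text{for all }\gamma,\gamma'.\tag{1}$$
It is infinite if no such integer exists. Condition (1) extends to all higher powers of $P_\gamma$. Constant and i.i.d. accuracies have $\tau=1$.

### B. Myopic and lookahead policies

In the *coordinated scheme*, the FC observes the accuracy vector $\boldsymbol\gamma_k$ and selects every SN's action. The MP minimizes $\hat V_k+\lambda c_k$. We take $\lambda\in(0,1]$, since otherwise the MP never activates.

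More generally, let $W_0=0$ and
$$W_j(V_k,\boldsymbol\gamma_k)=\min\big\{\hat V_k+\lambda c_k+\mathbb E[W_{j-1}(\nu(\hat V_k),\boldsymbol\gamma_{k+1})\mid\boldsymbol\gamma_k]\big\}.$$
For $\lambda>0$, the policy $\mathrm{MP}_H$ applies a minimizer for $j=H$ in every slot. It corresponds to $H$ DP stages, and $\mathrm{MP}_1$ is the MP.

The heuristic SCMP of [2] runs the best-$\gamma$ MP on a virtual variance process and assigns its actions to the most accurate SNs.

### C. Performance metrics

For a policy $\delta$, let $\bar M_\delta$ and $\bar C_\delta$ be the upper limits of $T^{-1}\sum_{k<T}\mathbb E\hat V_k$ and $T^{-1}\sum_{k<T}\mathbb Ec_k$.

A policy with costs $c_k'$ *spends no more* than one with costs $c_k$ if
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[c'_k-c_k]\le0 .$$
We denote by $\bar M^*$ the infimum of the MSE over causal policies, in the same scheme, that spend no more than the policy under study.

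The *price of myopia* $\rho(\alpha,\tau)$ is the supremum of $\bar M_{MP}/\bar M^*$ over $\lambda$ and all coordinated networks with coherence time at most $\tau$. We write $\rho(\alpha)$ when $\tau$ is unrestricted, and set
$$\kappa\triangleq4^{1/3}/3\simeq0.529 .$$

## III. Myopic Policy: Coordinated scheme

### A. Networks on which the MP can be improved

Fix $H$ and let $h\triangleq(1-\alpha^H)/\beta\le H$.

**Two-state network.** Choose $s\in(0,1]$, $p\in(0,1)$, an integer $\tau_0\ge1$ and a small $\eta>0$. Set
$$S_A=\infty,\quad\lambda_0=\beta-2\eta,\quad\theta=\eta^2/\lambda_0,\quad\Gamma=\{\gamma_0,1\},\quad\gamma_0=\eta/(s\sqrt h),$$
and $\pi_\gamma(\gamma_0)^{N_S}=p$. In each slot, each SN redraws its state from $\pi_\gamma$ with probability $1/\tau_0$. The coherence time is then at most $\tau_0$.

A slot is *poor* if all SNs are in state $\gamma_0$, and *good* otherwise. A poor slot is followed by a good one with some probability $r\in(0,N_S/\tau_0]$.

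**Reallocation policy (RP).** Choose $f\in(0,1)$ and $v>0$.

- In a good slot that follows a good slot, stay idle with probability $f$.
- In all remaining good slots, activate one SN of accuracy $1$ with $S_M=1/\eta$.
- In a poor slot, use one SN to lower the variance to $v$ if it exceeds $v$, and stay idle otherwise.

**Proposition 1.** *In the two-state network, the following hold for all small $\eta$.*

*i) If $\lambda\le\lambda_0$, then $\mathrm{MP}_H$ has $\mathbb Ec_k\ge1-p$ for every $k$.*

*ii) If $\lambda\ge\lambda_0$, then $\bar M_{MP_H}\ge p\,\mathbb E\min\{1-\alpha^J,s\}$, where $\mathbb P(J\ge j)=(1-r)^{j-1}$ for $j\ge1$.*

*iii) The RP satisfies*
$$\bar M_{RP}\le pv+\frac{\beta f}{1-f}+\eta,\tag{2}$$
$$\limsup_{\eta\to0}\bar C_{RP}\le C_0\triangleq1-f(1-2p)+\frac{phs^2}{v^2}\Big(1+\frac{rf}{1-f}\Big).\tag{3}$$

*iv) For $H=1$, SCMP satisfies i), and satisfies ii) up to an additive error $\eta/(\beta s^2)$.*

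*Proof:* See Appendix A. ∎

**Theorem 1.** *Fix $H\ge1$. The following hold on two-state networks.*

*i) Let $K,L\ge1$ and $\min\{\tau,\lfloor1/\beta\rfloor\}\ge10^4HK^2L^3$. There are a network with $N_S=B=1$ and coherence time at most $\tau$, a causal policy $\delta$, and $\lambda_0\in(0,1)$ such that*
$$\bar C_{MP_H}\ge K\bar C_\delta\ \text{ for all }\lambda\le\lambda_0,\qquad\bar M_{MP_H}\ge L\bar M_\delta\ \text{ for all }\lambda\ge\lambda_0 .$$
*At $\lambda=\lambda_0$, we have $\bar M_{MP_H}\ge L\bar M^*$.*

*ii) For every $\alpha$, $N_S\ge B$ and $\epsilon>0$, some network and multiplier give*
$$\frac{\bar M_{MP_H}}{\bar M^*}\ge\frac{\kappa}{(1-\alpha^H)^{1/3}+\kappa\beta}-\epsilon .$$

*iii) For every $p\in(0,1/3)$, $N_S\ge B$ and $\epsilon>0$, some $\alpha$, network and multiplier give*
$$\bar M_{MP_H}\ge p-\epsilon,\qquad\bar M^*\le p^{3/2}\sqrt{H/(1-3p)}+\epsilon .$$

*For $H=1$, all three statements also hold for SCMP.*

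*Proof:* See Appendix B. ∎

The mechanism is clearest for $H=s=1$. The MP stays idle through a long poor spell, so its error approaches $1$. Holding the variance at $v$ would take a weighted cost of about $\beta/v^2$ per slot. The RP recovers this cost by skipping a few good slots, where each unit saved adds about one unit of error. It thereby replaces an error of $1$ with
$$\min_v\,(v+\beta/v^2)=\beta^{1/3}/\kappa .$$

Part i) shows that the loss is not caused by a badly chosen multiplier. Every choice of $\lambda$ either spends $K$ times as much as $\delta$ or has $L$ times its error. It also shows that a bounded worst-case ratio requires $\Omega(\min\{\tau,1/\beta\})$ DP stages.

### B. Limits on the improvement

**Theorem 2.** *Consider the coordinated MP on any network.*

*i) With $R\triangleq\min\{\kappa\beta^{-1/3},(\bar M^*)^{-1/3}\}$,*
$$\frac{\bar M_{MP}}{\bar M^*}\le\Big(1+\sqrt{R+9/4}\Big)^2 .$$

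*ii) If the coherence time is at most $\tau$, then $\bar M_{MP}/\bar M^*\le57\,\tau^{1/3}$.*

*Both bounds remain valid if the competing policies know all future accuracy states. Part i) holds for an arbitrary accuracy process.*

*Proof:* See Appendices C and D. ∎

The bounds do not depend on $N_S$, $B$, $S_A$ or $\theta$. The proof uses a potential that prices the precision by which a competitor leads the MP. Prediction erodes this lead in every slot, and the competitor can restore it only with energy saved elsewhere. The fixed transmission cost makes the one-slot problem non-convex; Lemma 1 recovers the convexity that is needed.

**Corollary 1.** *For the coordinated MP:*

*i) for all $\alpha$ and $\tau$,*
$$\tfrac1{22}\min\{\tau,1/\beta\}^{1/3}\le\rho(\alpha,\tau)\le57\min\{\tau,1/\beta\}^{1/3};$$

*ii) as $\alpha\to1$, $\ \rho(\alpha)=\kappa\beta^{-1/3}\big(1+O(\beta^{1/6})\big)$;*

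*iii) as $x\to0$, the supremum of $\bar M_{MP}$ over all $\alpha$, networks and multipliers with $\bar M^*\le x$ is $(1+o(1))x^{2/3}$.*

*Proof:* The upper bounds follow from Theorem 2. The lower bounds follow from the corresponding parts of Theorem 1 with $H=1$. In i), take $K=1$ and $L=\min\{\tau,1/\beta\}^{1/3}/22$ if this is at least $1$; otherwise use $\rho\ge1$. ∎

A large loss therefore requires memory in both the process and the accuracy. This is consistent with the best-$\gamma$ simulations of [2], where $\tau=1$.

## IV. Myopic Policy: Decentralized scheme

In this scheme the FC does not observe $\boldsymbol\gamma_k$. It broadcasts functions $q(\cdot)$ and $S_M(\cdot)$, and each SN in state $\gamma$ independently activates with probability $q(\gamma)$ and measurement SNR $S_M(\gamma)$. The FC observes the channel outcomes and the accuracy state of each successful SN [1]. The MP minimizes the expectation of $\hat V_k+\lambda c_k$ given these observations.

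**Theorem 3.** *For every $\alpha\in[0,1)$ and $\epsilon>0$, there are a multiplier and a network with $B=1$, $S_A=\infty$ and an irreducible periodic accuracy chain such that, in the decentralized scheme,*
$$\bar M_{MP}\ge\beta/256,\qquad\bar M^*\le\epsilon .$$

*Proof:* See Appendix E. ∎

Once the MP has located one SN, it keeps using that SN even when its accuracy is poor, because searching for another risks a collision. By [2, Remark 1], the MP is optimal when the process and the accuracy are both i.i.d. over time. Theorem 3 shows that the assumption on the accuracy cannot be dropped, even at the expense of a constant factor.

## V. Numerical Results

The table evaluates the proved bounds. The second column uses Theorems 1 ii) and 2 i).

The remaining columns concern the two-state network with $N_S=20$, $\pi_\gamma(1)=0.2$ and $H=s=1$, so that $p=0.8^{20}\simeq0.0115$. They follow from Proposition 1 for large $\tau_0$ and small $\eta$. Each pair $(f,v)$ satisfies $C_0<1-p$.

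| $\alpha$ | Range of $\rho(\alpha)$ | $(f,v)$ | $\bar M_{MP}/\bar M_{RP}$ is at least |
|---|---|---|---|
| 0.96 | $[1.45,\ 8.7]$ | $(0.08,\ 0.42)$ | 1.38 |
| 0.999 | $[5.26,\ 14.1]$ | $(0.45,\ 0.165)$ | 4.2 |
| 0.9999 | $[11.3,\ 22.1]$ | $(0.8,\ 0.123)$ | 6.3 |

An SN with the best accuracy is available in almost 99% of the slots. Nevertheless, the MP loses more than 6 dB at $\alpha=0.999$.

## VI. Conclusions

Under Markov accuracy, the worst-case loss of the coordinated MP grows as the cube root of the shorter of the two memory times, $\tau$ and $1/(1-\alpha)$. With $\tau$ unrestricted, we have also found the leading constants as $\alpha\to1$ and as the optimal MSE vanishes. The decentralized MP has no guarantee depending only on $\alpha$.

The constants in Corollary 1 i) are not optimized. For $H>1$ and for SCMP, we have proved only lower bounds on the loss.

## Appendix A

*Proof of Proposition 1:* The map $\hat\nu(\cdot,\Lambda)$ is nondecreasing and $1$-Lipschitz. By induction, $W_j(\cdot,\boldsymbol\gamma)$ is nondecreasing with Lipschitz constant $\sum_{i<j}\alpha^i$. Hence $\mathrm{MP}_H$ minimizes $\Phi(\hat V_k)+\lambda c_k$, for a function $\Phi$ whose difference quotients lie in $[1,h]$.

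i) In a good slot, one SN with $\gamma=1$ and $S_M=1/\eta$ lowers the variance by more than $\beta-\eta$. Its weighted cost is at most $\lambda_0+\eta=\beta-\eta$. Idling is therefore not optimal, and $c_k\ge1$.

ii) In a poor slot, the least weighted cost of lowering the variance from $b$ to $a<b$ is $\lambda+(\lambda/\lambda_0)hs^2(1/a-1/b)$. Suppose $a<x\triangleq\min\{b,s\}$. Choosing the posterior $x$ instead saves at least
$$hs^2\frac{x-a}{ax}>h(x-a)\ge\Phi(x)-\Phi(a).$$
Thus $\hat V_k\ge\min\{V_k,s\}$. By induction, $\hat V_k\ge\min\{1-\alpha^j,s\}$ in the $j$th slot of a poor spell. The last $j$ slots are all poor with probability $p(1-r)^{j-1}$, which proves ii).

iii) Given the accuracy process, the expected number of consecutive skips ending at a good slot is at most $f/(1-f)$. The expected posterior variance there is at most $\mu\triangleq\eta+\beta f/(1-f)$. In poor slots the posterior variance is at most $v$. This gives (2).

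A poor slot costs at most $1+(hs^2/\lambda_0)(V_k-v)^+/v^2$. After a poor slot, $(V_k-v)^+\le\beta$. After a good slot, its expectation is at most $\beta+\mu$. A good-poor pair has probability $pr$, and a good-good pair has probability at least $1-2p$. Therefore
$$\bar C_{RP}\le\Big(1+\frac\eta{\lambda_0}\Big)\big[1-p-f(1-2p)\big]+p+\frac{phs^2}{\lambda_0v^2}(\beta+r\mu).$$
Letting $\eta\to0$ gives (3).

iv) For $\lambda\le\lambda_0$, the argument of i) applies to the virtual variance, so SCMP is always active. For $\lambda\ge\lambda_0$, it activates at most one SN, with $S_M\le1/\sqrt{\lambda\theta}\le1/\eta$ [2, Corollary 1]. In a poor slot it thus collects $\Lambda_k\le\eta/s^2$. Since $\hat V_k\ge V_k-\Lambda_k$, its error in the $j$th slot of a poor spell is at least $1-\alpha^j-\eta/(\beta s^2)$. ∎

## Appendix B

*Proof of Theorem 1:* In each part, $\eta$ is chosen last and sufficiently small. This also covers SCMP, by Proposition 1 iv). We use the inequality
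$$1-\alpha^j\ge\frac{j\beta}{1+j\beta}.\tag{4}$$

i) Let $\tau_0=\min\{\tau,\lfloor1/\beta\rfloor\}$ and
$$s=\tau_0\beta,\qquad p=\frac{48KL}{\tau_0},\qquad v=\frac s{12L},\qquad f=1-\frac1{4K}.$$
Since $r\le1/\tau_0$, we have $\mathbb P(J\ge\lceil\tau_0/2\rceil)>1/2$. On this event, (4) gives $1-\alpha^J\ge s/3$. Hence $\bar M_{MP_H}>ps/6=8KL\beta$ for $\lambda\ge\lambda_0$. By (2), $\bar M_{RP}\le8K\beta$.

The hypothesis gives $pHKL^2\le0.0048$ and $rf/(1-f)\le4K/\tau_0\le0.0004$. By (3),
$$KC_0\le0.25+0.0096+144(0.0048)(1.0004)<0.96<1-p .$$
Proposition 1 i) completes the proof, with $\delta$ the RP.

ii) Take $\lambda=\lambda_0$, $s=1$, $v=(2\beta h)^{1/3}$ and $f=px$, where $x>1+h/v^2$. For small $p$, we have $C_0<1-p$ uniformly in $r$. Hence
$$\bar M^*/p\le v+\frac{\beta x}{1-px}+\frac\eta p .$$
This can be made arbitrarily close to $v+\beta h/v^2+\beta=(1-\alpha^H)^{1/3}/\kappa+\beta$. As $\tau_0\to\infty$, the bound in Proposition 1 ii) tends to $p$.

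iii) Take $\lambda=\lambda_0$, $s=1$ and $v$ slightly larger than $\sqrt{Hp/(1-3p)}$. Choose $f<1$ with $f(1-2p)>p(1+H/v^2)$. Next choose $\alpha$ so that $\beta f/(1-f)$ is small. Finally, choose $\tau_0$ so large that $C_0<1-p$ and $p\,\mathbb E[1-\alpha^J]>p-\epsilon$. Proposition 1 gives both claims. ∎

## Appendix C

*Proof of Theorem 2 i):* Fix a competitor that spends no more than the MP. Let $b_k,a_k,\Lambda_k,c_k$ be the prior variance, posterior variance, SNR and cost of the MP. Primes denote the same quantities for the competitor. We drop $k$ when possible, and set
$$D=\lambda(c'-c),\qquad\tilde a=\hat\nu(b,\Lambda').$$
Thus $\tilde a$ results from applying the competitor's action to the MP's prior. Define
$$\sigma(v)=(v-\sqrt{\lambda v})^+,\qquad Q(v,w)=\frac{[(\sigma(v)-w)^+]^2}{w},\qquad\Psi(v,w)=(v-w)^++Q(v,w).$$
Both $Q$ and $\Psi$ are nondecreasing in $v$ and nonincreasing in $w$. Lemmas 1 and 2 hold on every sample path.

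**Lemma 1.** $D\ge a-\tilde a+Q(a,\tilde a)$.

*Proof:* Order the accuracies as $\gamma_1\ge\gamma_2\ge\cdots$, and first let $S_A<\infty$. For $s>0$ and $0\le t\le B$, define
$$\Pi_i(s)=\sup_{S_M\ge0}\Big\{s^2\gamma_i^2\frac{S_AS_M}{S_A+S_M}-\lambda\theta S_M\Big\}=S_A\big[(\gamma_is-\sqrt{\lambda\theta})^+\big]^2,$$
$$\varphi_t(s)=2s-\frac{s^2}b+\sum_{i\le t}\big(\lambda-\Pi_i(s)\big).$$

Consider any action with $t$ successful SNs, cost $\check c$ and posterior $\check a$ from the prior $b$. Its SNR is $1/\check a-1/b$. Since $\Pi_i$ is nonincreasing in $i$,
$$\check a+\lambda\check c\ \ge\ \check a+s^2\Big(\frac1{\check a}-\frac1b\Big)+\sum_{i\le t}(\lambda-\Pi_i(s))\ =\ \varphi_t(s)+\frac{(s-\check a)^2}{\check a}.\tag{5}$$

The supremum in $\Pi_i$ is attained at the local SNR $S_i(s)=\gamma_iS_A(\gamma_i-\sqrt{\lambda\theta}/s)^+$, which is nondecreasing in $s$. Let $s_t$ be the unique solution of
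$$1/s=1/b+\sum_{i\le t}S_i(s).$$
Then $s_t$ is nonincreasing in $t$. Activating the best $t$ SNs with local SNRs $S_i(s_t)$ yields posterior $s_t$ and myopic cost $\varphi_t(s_t)$.

For $S_A=\infty$, $\Pi_i(s)$ is zero when $\gamma_is\le\sqrt{\lambda\theta}$ and infinite otherwise. Inequality (5), the monotonicity of $s_t$ and the attainability of $\varphi_t(s_t)$ then hold with $s_0=b$ and $s_t=\min\{b,\sqrt{\lambda\theta}/\gamma_1\}$ for $t\ge1$. All sensing is assigned to the first SN.

Suppose the MP activates $t$ SNs. By (5) at $s=s_t$ and myopic optimality,
$$a=s_t,\qquad\varphi^*\triangleq a+\lambda c\le\varphi_j(s_j)\quad\text{for all }j\le B.$$
Let the competitor have $j$ successes. By (5), it suffices to find $s\ge\sigma(a)$ with $\varphi_j(s)\ge\varphi^*$.

If $j\le t$, take $s=s_j\ge a$.

If $j>t$, take $s=s_{t+1}$. Applying (5) to the MP's action gives $\varphi_t(s)\le\varphi^*-(a-s)^2/a$. Hence
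$$\lambda\ \ge\ \lambda-\Pi_{t+1}(s)=\varphi_{t+1}(s)-\varphi_t(s)\ \ge\ (a-s)^2/a .$$
It follows that $s\ge\sigma(a)$ and that $\lambda-\Pi_i(s)\ge0$ for every $i>t$. Therefore $\varphi_j(s)\ge\varphi_{t+1}(s)\ge\varphi^*$. ∎

**Lemma 2.** *Let $u=(\sigma(a)-a')^+$ and $e=\beta u^2/(a'\nu(a'))$. Then*
$$e_k\le D_k+\min\{(a'_k-a_k)^+,\,b_k-a_k\}+\Psi(b_k,b'_k)-\Psi(b_{k+1},b'_{k+1}).$$

*Proof:* We first show that the measurement update satisfies
$$\Psi(a,a')\le\Psi(b,b')+D+\min\{(a'-a)^+,\,b-a\}.\tag{6}$$

If $b'\ge b$, then $\tilde a\le\min\{a',b\}$. Lemma 1 gives $\Psi(a,a')\le\Psi(a,\tilde a)\le D+(\tilde a-a)^+$, which proves (6).

Now let $b'<b$ and $y=1/b'-1/b$. Then $a'=\hat\nu(\tilde a,y)<\tilde a\le b$, so the minimum in (6) equals $(a'-a)^+$. For $z\ge0$ we have the identity
$$g(v,z)\triangleq\Psi(v,\hat\nu(v,z))=\min_{0\le x\le\lambda}\big\{x+z[(v-\sqrt{xv})^+]^2\big\}.$$
To verify it, note that values $x>v$ are never better than $x=v$. For $x\le v$, put $s=v-\sqrt{xv}$ and $w=\hat\nu(v,z)$. The expression in braces is then $v-w+(s-w)^2/w$, and $s$ ranges over $[\sigma(v),v]$.

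The identity shows that $g$ is nondecreasing in $v$. It is also concave in $z$ with $g(v,0)=0$, hence subadditive in $z$.

If $\Lambda'\ge\Lambda$, then $g(a,\Lambda'-\Lambda)=\Psi(a,\tilde a)\le D$ by Lemma 1. Thus
$$\Psi(a,a')=g(a,\Lambda'-\Lambda+y)\le D+g(b,y)=D+\Psi(b,b').$$

If $\Lambda'<\Lambda$, then $a<\tilde a\le b$. Thus
$$\Psi(a,a')\le(a'-a)^++(a-\tilde a)+g(\tilde a,y)\le(a'-a)^++D+\Psi(b,b').$$
This proves (6).

For the prediction step, $\nu(a)-\nu(a')=\alpha(a-a')$ and $\sqrt{\lambda\nu(a)}\ge\alpha\sqrt{\lambda a}$. Hence $(\sigma(\nu(a))-\nu(a'))^+\le\alpha u$, and
$$\Psi(a,a')-\Psi(\nu(a),\nu(a'))\ge u^2\Big(\frac1{a'}-\frac{\alpha}{\nu(a')}\Big)=e .$$
Combining this with (6) proves the lemma. ∎

Choose horizons $T_i\to\infty$ along which the MP's average MSE tends to $\bar M_{MP}$. Pass to a subsequence along which all averages used below converge, and write
$$\langle x\rangle=\lim_iT_i^{-1}\sum_{k<T_i}\mathbb Ex_k .$$
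This average satisfies Hölder's inequality and is shift-invariant on bounded sequences. Set
$$M=\langle a\rangle,\quad m=\langle a'\rangle,\quad w=\min\{a,a'\},\quad A=\langle w\rangle,\quad G=\langle e\rangle .$$

The cost constraint gives $\langle D\rangle\le0$. Comparing the MP's action with idling gives $\lambda c\le b-a$. Therefore
$$\lambda\langle c'\rangle\le\lambda\langle c\rangle\le\langle b-a\rangle=\langle\nu(a)-a\rangle\le\beta.\tag{7}$$
Since $\Psi(b,b')\le1+1/\beta$, the potential in Lemma 2 telescopes. Using $\langle(a'-a)^+\rangle=m-A$, we obtain
$$G\le\beta,\qquad G+A\le m.\tag{8}$$

**Lemma 3.** $\langle\min\{a,\lambda\}\rangle\le4m$.

*Proof:* First let $\lambda\le2\beta$, and put $d=(a-a')^+$. For $k\ge1$,
$$\tilde a_k-a'_k=\frac{b_k-b'_k}{(1+b_k\Lambda'_k)(1+b'_k\Lambda'_k)}\le d_{k-1}\frac{a'_k}{b'_k}.$$
Since $\langle a-\tilde a\rangle\le\langle D\rangle\le0$, this yields $\langle d_{k-1}(1-a'_k/b'_k)\rangle\le m-A$. Moreover,
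$$\min\{d_{k-1},\lambda\}\le d_{k-1}(1-a'_k/b'_k)+\lambda a'_k/b'_k ,$$
and $\lambda/b'_k\le2$. Thus $\langle\min\{d,\lambda\}\rangle\le3m-A$. The claim follows from $\min\{a,\lambda\}\le w+\min\{d,\lambda\}$.

Now let $\lambda>2\beta$, and put $F(v)=\min\{v,\lambda/2\}$. Because $\beta<\lambda/2\le1$,
$$F(\nu(v))-F(v)\ge\beta(1-2v/\lambda)\quad\text{for all }v\in[0,1].$$
Any active slot costs at least $1$, so $F(b')-F(a')\le\lambda c'/2$. Averaging and using (7) gives $\beta(1-2m/\lambda)\le\beta/2$. Hence $\lambda\le4m$. ∎

We now combine the lemmas. When $u>0$ we have $w=a'$, so in every slot $u^2\le e(w+w^2/\beta)$. For any $U>0$, the inequality $\min\{x,U\}\le U^{1/3}x^{2/3}$ then gives
$$\min\{u,U\}\le\sqrt{ew}+(Uew^2/\beta)^{1/3}.$$
Also, $a\le w+u+(a-\sigma(a))$, where $a-\sigma(a)=\sqrt{a\min\{a,\lambda\}}$.

Apply Hölder's inequality and Lemma 3, and note that $A+\sqrt{GA}\le G+5A/4\le5m/4$. The result is
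$$\langle\min\{a,U\}\rangle\le\tfrac54m+2\sqrt{Mm}+(UGA^2/\beta)^{1/3}.\tag{9}$$

Take $U=1$. By (8), $GA^2\le\min\{4m^3/27,\ \beta m^2\}$. Therefore
$$M\le\tfrac54m+2\sqrt{Mm}+\min\{\kappa\beta^{-1/3}m,\ m^{2/3}\}.$$
The right side increases with $m$, which is at most the competitor's MSE. Taking the infimum over competitors replaces $m$ with $\bar M^*$. We have $M>0$, because $\lambda c\le1$ bounds $\Lambda$, and hence $\bar M^*>0$. Dividing by $\bar M^*$ gives
$$\big(\sqrt{M/\bar M^*}-1\big)^2\le R+9/4 .$$

Neither the law of the accuracy process nor the causality of the competitor was used. ∎

## Appendix D

*Proof of Theorem 2 ii):* Keep the notation of Appendix C. Let $n=\tau+\lfloor16m/\beta\rfloor$ and $\ell=n\beta$, so that $16m\le\ell\le\tau\beta+16m$. We claim that
$$\langle\min\{a,100\ell\}\rangle\ge M/2.\tag{10}$$

This suffices. Indeed, (8) gives $100\ell GA^2/\beta\le100(\tau+16)m^3\le12^3\tau m^3$. Then (9) with $U=100\ell$ yields
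$$M\le\tfrac52m+4\sqrt{Mm}+24\tau^{1/3}m .$$
Hence $M\le(2+\sqrt{30.5})^2\tau^{1/3}m\le57\tau^{1/3}m$.

Claim (10) is trivial if $\ell\ge1$, so assume $\ell<1$. A *plan* is a sequence of collision-free actions for $n$ consecutive slots.

*Step 1: a stationary window often admits an efficient plan.* Put $x=\hat\nu(v,z)$. Then
$$\frac1{\nu(x)}-\frac1{\nu(v)}=\frac{\alpha(v-x)}{\nu(x)\nu(v)}\le\frac{v-x}{xv}=z,$$
so $\nu(\hat\nu(v,z))\ge\hat\nu(\nu(v),z)$.

Let $S$ be the competitor's total SNR in the $n$ slots ending at $k$. Iterating the last inequality and using (4),
$$a'_k\ge\hat\nu(1-\alpha^n,S)\ge\hat\nu(\ell/2,S).$$
Thus $a'_k\le\ell/4$ implies $S\ge2/\ell$.

By Markov's inequality, the event $a'_k>\ell/4$ has average probability at most $4m/\ell\le1/4$. By (7), the event that the window's total cost exceeds $4\ell/\lambda$ also has average probability at most $1/4$. Hence, with probability at least $1/2$, a stationary accuracy trajectory admits a plan with total SNR at least $2/\ell$ and cost at most $4\ell/\lambda$.

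*Step 2: conditioning on the past.* Condition on the accuracy states and the MP's actions through slot $k$. Let $I=\{k+n+1,\dots,k+2n\}$.

By (1), the conditional law of each SN's trajectory on $I$ is a mixture that gives weight $1/2$ to the stationary law. These trajectories are independent across SNs. We may therefore draw a stationary trajectory for the whole network, and let each SN follow it if an independent fair coin shows heads.

When the stationary trajectory admits a plan as in Step 1, fix one before tossing the coins. By symmetry, the SNs with heads carry at least half of its SNR with probability at least $1/2$. Delete the other SNs from the plan.

Thus, with conditional probability at least $1/4$, the true trajectory admits a plan $(\check\Lambda_j,\check c_j)_{j\in I}$ with
$$\sum_{j\in I}\check\Lambda_j\ge1/\ell,\qquad\lambda\sum_{j\in I}\check c_j\le4\ell .$$
Call this event $E$.

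*Step 3: the MP's variance contracts on $E$.* Let $v=a_k$ and $v^+=a_{k+2n}$. We always have $v^+\le v+2\ell$, and $b_j\ge v^+-\ell$ for $j\in I$.

The function $\Delta(x,z)=x-\hat\nu(x,z)$ is nondecreasing in $x$, subadditive in $z$, and at least $x-1/z$. If $E$ occurs and $v^+>\ell$, myopic optimality gives
$$v+2\ell-v^+\ \ge\ \sum_{j\in I}(b_j-a_j)\ \ge\ \sum_{j\in I}\big[\Delta(b_j,\check\Lambda_j)-\lambda\check c_j\big]\ \ge\ v^+-6\ell .$$
So $v^+\le v/2+4\ell$ on $E$. This also holds when $v^+\le\ell$.

*Step 4: drift.* Let $F(x)=\max\{x-50\ell,0\}$. We always have
$$F(v^+)-F(v)\le2\ell\,\mathbb 1\{v>48\ell\}\le v/24 .$$
If $v\ge100\ell$, Steps 2 and 3 bound the conditional expectation of this increment by
$$\tfrac34(2\ell)+\tfrac14(4\ell-v/2)\le v/24-v/12 .$$
The increments average to zero, so $\langle a\,\mathbb 1\{a\ge100\ell\}\rangle\le M/2$. This proves (10). ∎

## Appendix E

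*Proof of Theorem 3:* Let $N_S\ge3$, $n\ge13N_S$ and $\lambda=\theta=\eta\le\beta/1000$. The set $\Gamma$ consists of $n$ distinct *good* values in $[1/2,1]$, including $1$, and $n$ distinct *poor* values in $[16\eta/\beta,32\eta/\beta]$. Each SN moves around a fixed cycle through $\Gamma$ from an independent uniform start.

Put $x_\gamma=\eta/\gamma$. Then $x_\gamma\in[\beta/32,\beta/16]$ in poor states, and $x_\gamma\le2\eta$ in good states. From a prior $b\ge\beta$, the myopically best lone transmission in state $\gamma$ has
$$\hat V=x_\gamma,\qquad\lambda c=\eta+x_\gamma(1-x_\gamma/b),\qquad\hat V+\lambda c<b/2.\tag{11}$$

*The first slot.* Let $\omega=(1-\mathbb Eq(\gamma))^{N_S-1}$. After optimizing $S_M(\cdot)$, the expected myopic cost is
$$1-N_S\,\mathbb E[q(\gamma)y(\gamma)],\qquad y(\gamma)=[(\sqrt\omega-x_\gamma)^+]^2-\eta .$$
The choice $q\equiv1/N_S$ has $\omega\ge\exp(-1)$ and $y\ge0.29$. Hence the MP obtains a success with probability at least $0.29$.

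The MP uses only states with $y>0$, since switching the others off raises $\omega$ and lowers the cost. Where $y$ is positive, it is strictly increasing in $\gamma$. An exchange that preserves $\mathbb Eq$ therefore shows that at most one state has $0<q<1$. That state is occupied with probability at most $N_S/(2n)<0.04$.

Thus, with probability at least $1/4$, the success comes from a state with $q=1$. Call the successful SN the *leader*. Given the FC's observation, the other SNs are i.i.d., and none shares the leader's state. The cyclic motion preserves both properties.

*Later slots.* The expected myopic cost is affine in the leader's activation probability. If the leader is silent, exactly one of the other $N_S-1\ge2$ i.i.d. SNs transmits with probability at most $1/2$. The cost is then at least $b/2$. If the leader transmits, the cost is minimized by (11), with all other SNs silent.

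The MP therefore activates only the leader and learns nothing further about the others. By induction, it does so forever. The leader is poor in half of the slots, so (11) gives
$$\bar M_{MP}\ge\frac18\cdot\frac\beta{32}=\frac\beta{256},\qquad\liminf_{T\to\infty}\frac\lambda T\sum_{k<T}\mathbb Ec_k\ge\frac{15}{16}\cdot\frac\beta{256}>3\eta .$$

*A better decentralized policy.* For the first $2n$ slots, activate only the state $\gamma=1$. If the SNs occupy distinct states, this reveals all their positions on the cycle. Thereafter, use (11) on one good SN whenever one exists. In all other cases, stay idle.

The weighted cost of this policy is eventually at most $3\eta$ per slot, so it spends no more than the MP. Its MSE is at most $2\eta+2^{-N_S}+N_S^2/(4n)$. Choosing $N_S$, then $n$, then $\eta$ makes this smaller than $\epsilon$. ∎
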